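# An Almost Polynomial Gap for Capped Relaxations of Low Tubal Rank plus Tube Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered tensor decomposition (LTD) of Yu, Dai and Bai splits a coefficient tensor into a background of low tubal rank and an anomaly supported on few pixels. Both counts are replaced by capped surrogates, and the rank surrogate is known to be exact for a fixed background once its cap is small. We show that this exactness fails by an almost polynomial factor when background and anomaly are optimized together. For every $\varepsilon\in(0,1)$ and all large $n$, we construct an $n\times n\times n$ tensor with unit tubes, together with weights, for which the exact optimal value is at least $\gamma=\exp((\log n)^{1-\varepsilon})$ times the relaxed one. This holds for all caps, provided that at least one surrogate is continuous at zero. If the caps are also at most one, every relaxed decomposition within a factor $\gamma$ of optimal has norm at least $2^\gamma$. Conversely, as the caps tend to zero, the loss is at most $4\sqrt n$ for every $n\times n\times b$ tensor. The construction uses a technique from catalytic computation to make many Fourier slices share one small set of anomalous pixels.

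## 1. Introduction

Hyperspectral anomaly detection looks for a few pixels whose spectra do not fit a structured background. Many detectors therefore write the data as a low rank tensor plus a tensor with few nonzero tubes. Both the rank and the number of nonzero tubes are discontinuous, so algorithms work with continuous surrogates. Two lines of research bear on what this replacement loses: exact relaxation, and the geometry of low rank plus sparse sets.

On the first line, Fan et al. [6] expressed matrix rank through group sparsity of factors, and Pan and Chen [14] proved exactness results for capped group penalties. Yu, Dai and Bai [17] brought these ideas to the t-product. They showed that the tubal rank of $\mathcal L$ is the least number of nonzero lateral slices of $\mathcal Z$ in a factorization $\mathcal L=\mathcal D*\mathcal Z^T$ with $\mathcal D^T*\mathcal D=\mathcal I$. They also showed that a capped version of this count has the same minimizers and optimal value when its cap is below a threshold depending on $\mathcal L$ [17, Theorems 2 and 3]. Further factorization results appear in [18] for tensors, and in [12] for the matrix model with rank and cardinality penalties.

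On the second line, Kumar et al. [11] showed that matrix rigidity is not lower semicontinuous, and Gesmundo et al. [7] studied the corresponding closures. Tanner, Thompson and Vary [15] proved that low rank plus sparse matrices fail to form a closed set for a wide range of parameters. Their families have exact decompositions once the rank is doubled. For a weighted sum of rank and sparsity, these limits thus exhibit a loss of at most a factor two.

This leaves a question about LTD. Its exactness theorem treats a fixed background, while its spatial model optimizes over the background. Non-closedness makes exact equality implausible in that setting, but it leaves room for a constant or polylogarithmic guarantee. We rule out such guarantees.

Our construction uses the way LTD pairs its two measures. Tubal rank is a maximum over Fourier slices, and an anomalous pixel is paid for once, however many slices use it. Many degenerating slices can therefore be added at no cost, provided that they all diverge on the same pixels. We arrange this while forcing any exact repair to use far more pixels. With $\gamma=\exp((\log n)^{1-\varepsilon})$ and $n$ large, our contributions are as follows.

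1. We construct an $n\times n\times n$ tensor with unit tubes that is a limit of tensors of tubal rank one plus anomalies on $s$ pixels. Every exact decomposition has tubal rank at least $2\gamma$ or at least $2\gamma s$ anomalous pixels.
2. When the weight of the rank is $s$ times that of the anomaly, relaxing either count by a capped function continuous at zero lowers the optimal value by a factor of at least $\gamma$.
3. In the same setting with caps at most one, all decompositions within a factor $\gamma$ of the relaxed optimum have norm at least $2^\gamma$.
4. For every $n\times n\times b$ tensor and all weights, the loss is at most $4\sqrt n$ in the limit of vanishing caps.

These results concern the spatial layer of LTD with its coefficient tensor held fixed. The lower bounds use a growing number of channels.

Several ingredients are borrowed. The triangular degeneration in each slice is folklore. Computing on registers with arbitrary initial contents goes back to Ben-Or and Cleve [2] and to catalytic computation [3]. The interpolation step in Lemma 1 is that of Cook and Mertz [4], as also explained by Goldreich [8]. Comparing strings by hashing blocks is standard in communication complexity [13], and cycles in a union of two matchings were studied there by Verbin and Yu [16]. The passage to pixels was suggested by amortized conditional disclosure of secrets [1]. The nearly linear size comparison in Lemma 2 and its use for tensor decomposition are, to our knowledge, new.

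## 2. Preliminaries

Table 1 lists the notation. Logarithms are natural unless a base is shown.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $\mathcal X(i,j,:)$ | tube of $\mathcal X$ at pixel $(i,j)$ |
| $\bar X^{(f)}$ | frontal slice at frequency $f\in\mathbb Z_b$ of the unnormalized Fourier transform along the third mode |
| $*$, $\mathcal X^T$, $\mathcal I$ | t-product, tensor transpose, identity tensor [10] |
| $\operatorname{rank}_t(\mathcal X)$ | tubal rank [9] |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$ | Frobenius norm, spectral norm |
| $\Vert\mathcal Z\Vert_{F,1}^{\psi}$ | $\sum_j\psi(\Vert\mathcal Z(:,j,:)\Vert)$ |
| $\Vert\mathcal E\Vert_{11\phi}$ | $\sum_{i,j}\phi(\Vert\mathcal E(i,j,:)\Vert)$ |
| $\Vert\mathcal E\Vert_{110}$ | number of nonzero tubes |

We use the following standard facts about $n\times n\times b$ tensors [9, 10]. A tensor is real exactly when $\bar X^{(-f)}$ is the complex conjugate of $\bar X^{(f)}$ for all $f$. Moreover,

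$$
\operatorname{rank}_t(\mathcal X)=\max_f\operatorname{rank}\bar X^{(f)},\qquad
\|\mathcal X(i,j,:)\|^2=\frac1b\sum_f|\bar X^{(f)}_{ij}|^2. \tag{2.1}
$$

If $\mathcal D\in\mathbb R^{n\times n\times b}$ satisfies $\mathcal D^T*\mathcal D=\mathcal I$, then $\mathcal D*\mathcal D^T=\mathcal I$, and multiplication by $\mathcal D$ preserves the Frobenius norm.

**Definition 1** (capped function). For $\nu>0$, a function $\psi:\mathbb R_+\to\mathbb R_+$ is *$\nu$-capped* if $\psi(0)=0$ and $\min\{x/\nu,1\}\le\psi(x)\le1$ for all $x$.

This class contains the functions of [17, Theorem 3], including CapL1 and CapLp. It also contains the indicator of $x\ne0$.

Given $\mathcal C\in\mathbb R^{n\times n\times b}$, weights $\lambda_4,\lambda_5>0$ and capped functions $\psi,\phi$, define

$$
v(\psi,\phi)=\inf\Big\{\lambda_4\|\mathcal Z\|_{F,1}^{\psi}+\lambda_5\|\mathcal E\|_{11\phi}\ :\ \mathcal C=\mathcal D*\mathcal Z^T+\mathcal E,\ \ \mathcal D^T*\mathcal D=\mathcal I\Big\}, \tag{2.2}
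$$

where $\mathcal D,\mathcal Z,\mathcal E\in\mathbb R^{n\times n\times b}$. With $\phi(x)=\min\{x,1\}$, this is the spatial model (3.3) of [17].

By [17, Theorem 2], the least number of nonzero lateral slices of $\mathcal Z$ in such a factorization $\mathcal L=\mathcal D*\mathcal Z^T$ is $\operatorname{rank}_t(\mathcal L)$. When both functions are indicators, (2.2) is therefore the exact problem

$$
v_0=\min\big\{\lambda_4\operatorname{rank}_t(\mathcal L)+\lambda_5\|\mathcal E\|_{110}\ :\ \mathcal C=\mathcal L+\mathcal E\big\}. \tag{2.3}
$$

We always have $v(\psi,\phi)\le v_0$.

## 3. The gap in the spatial model

We first state the results. We then compare two strings by a short product of permutations, turn this product into a system of pixels, and build the tensor on that system.

### 3.1. Main results

**Theorem 1.** *Let $\varepsilon\in(0,1)$, let $n$ be sufficiently large in terms of $\varepsilon$, and put $\gamma=\exp((\log n)^{1-\varepsilon})$. There are a tensor $\mathcal C\in\mathbb R^{n\times n\times n}$, all of whose tubes have norm one, and a set $G$ of $s\ge1$ pixels with the following properties.*

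1. *There are real tensors $\mathcal L_\eta$ of tubal rank one that converge to $\mathcal C$ at every pixel outside $G$ as $\eta\downarrow0$.*
2. *If $\mathcal C=\mathcal L+\mathcal E$, then $\operatorname{rank}_t(\mathcal L)\ge2\gamma$ or $\|\mathcal E\|_{110}\ge2\gamma s$.*

**Theorem 2.** *Take the tensor constructed for Theorem 1 and weights with $\lambda_4=s\lambda_5$. Let $\psi,\phi$ be capped functions with arbitrary caps, at least one of which is continuous at zero. Then*

$$
v(\psi,\phi)\le2\lambda_4\qquad\text{and}\qquad v_0\ge2\gamma\lambda_4\ge\gamma\,v(\psi,\phi).
$$

Both theorems are proved in Section 3.4.

**Remark 1.** The tensor and weights are chosen before the caps, so no data-dependent threshold on the caps restores exactness. The gap is already present when anomalous pixels are counted exactly and only the rank is relaxed by CapLp.

The next theorem refers only to the relaxed model.

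**Theorem 3.** *In the setting of Theorem 2, suppose that both caps are at most one. Every feasible point of (2.2) with objective value at most $\gamma\,v(\psi,\phi)$ satisfies $\|\mathcal Z\|\ge2^\gamma$ and $\|\mathcal E\|\ge2^\gamma$.*

*Proof.* See Appendix A. ∎

**Remark 2.** The data have norm $\|\mathcal C\|=n$, whereas $2^\gamma$ exceeds every quasi-polynomial in $n$. Adding any polynomial norm bound on $\mathcal Z$ or $\mathcal E$ to the model thus raises its optimal value by a factor of at least $\gamma$ on these instances.

**Theorem 4.** *Let $\mathcal C\in\mathbb R^{n\times n\times b}$ and $\lambda_4,\lambda_5>0$ be arbitrary. For each $\nu>0$, let $\psi_\nu,\phi_\nu$ be $\nu$-capped. Then*

$$
v_0\le\min\Big\{4\sqrt n,\ \max\{1,\lambda_4/\lambda_5\}\Big\}\cdot\liminf_{\nu\downarrow0}v(\psi_\nu,\phi_\nu).
$$

*Proof.* See Appendix B. ∎

**Remark 3.** For continuous surrogates with vanishing caps, Theorems 2 and 4 show that the logarithm of the worst loss is $(\log n)^{1-o(1)}$. Theorem 4 also shows that a large ratio $\lambda_4/\lambda_5$ is necessary for a large loss in this limit.

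The starting point of the construction is the $m\times m$ matrix $(\eta^{\beta-\alpha})_{\alpha,\beta}$. It has rank one. As $\eta\downarrow0$, it tends to the identity on and above the diagonal and diverges below it. Every matrix that equals the identity on and above the diagonal has rank $m$.

By itself this gives no gap, because repairing the $m$ diagonal entries is cheaper than paying for the divergent ones. We will place many copies in different Fourier slices, so that their divergent entries overlap much more than their other entries.

### 3.2. Comparing strings by permutations

Let $\alpha,\beta\in\{0,1\}^k$. We identify strings with the integers $0,\dots,2^k-1$ in lexicographic order. Let $p$ be a prime and $\Omega=\mathbb F_p^u$.

The distance between two permutations of $\Omega$ is the fraction of points on which they differ. It is invariant under composition on either side, so errors add when factors of a product are replaced by approximations.

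**Definition 2** (program). A *$(T,\delta)$-program* for a function $F(\alpha,\beta)\in\mathbb F_p$ is a list of at most $T$ permutations of $\Omega$ with two properties. Each position in the list depends only on $\alpha$ or only on $\beta$. For every $(\alpha,\beta)$, the composition is within distance $\delta$ of the translation
$$\omega\mapsto\omega+F(\alpha,\beta)e,$$
where $e$ is a fixed nonzero vector.

The choice of $e$ is immaterial, since all permutations can be conjugated by one invertible linear map. Thus a program for $F$ lets us add $F$ to, or subtract it from, any coordinate.

The first lemma looks up tables at a computed address, without requiring a clean register to store that address.

**Lemma 1** (table lookup). *Let $p>2dh$ with $d,h\ge1$, and put $H=\{0,\dots,h-1\}\subset\mathbb F_p$. Let $0\le a\le\min\{d,u-2\}$ and $\Sigma=\mathbb F_p^{u-a-2}$. Suppose that each coordinate of $J(\alpha,\beta)\in H^a$ has a $(T,\delta)$-program on $\Omega$.*

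*Let $A_i^\alpha,B_i^\beta:H^a\times\Sigma\to\mathbb F_p$, for $1\le i\le K$, be tables such that, for every $(\alpha,\beta)$,*

$$
F(\alpha,\beta)=\sum_{i=1}^K A_i^\alpha(J,\sigma)B_i^\beta(J,\sigma) \tag{3.1}
$$

*for all but a fraction $\delta'$ of $\sigma\in\Sigma$. Then $F$ has a $\big(p(2aT+4K+2),\ 2pa\delta+\delta'\big)$-program on the same set $\Omega$.*

*Proof.* For each $\sigma$, extend every table to a polynomial in $z\in\mathbb F_p^a$ of degree less than $h$ in each variable. Put
$$\Phi(z,\sigma)=\sum_iA_i^\alpha(z,\sigma)B_i^\beta(z,\sigma).$$
Its total degree in $z$ is at most $2d(h-1)<p-1$. A univariate polynomial of degree less than $p-1$ sums to zero over $\mathbb F_p$. Hence, for every $z$,

$$
\Phi(J,\sigma)=-\sum_{t\in\mathbb F_p\setminus\{0\}}\Phi(J+tz,\sigma). \tag{3.2}
$$

Write a point of $\Omega$ as $(z,\sigma,w,y)$ with $w,y\in\mathbb F_p$. With tables evaluated at $(z,\sigma)$, consider the four permutations

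$$
w\leftarrow w+A_i^\alpha,\qquad y\leftarrow y-wB_i^\beta,\qquad
w\leftarrow w-A_i^\alpha,\qquad y\leftarrow y+wB_i^\beta .
$$

Together they subtract $A_i^\alpha B_i^\beta$ from $y$ and restore $w$. Thus $4K$ admissible permutations perform $y\leftarrow y-\Phi(z,\sigma)$.

For each nonzero $t$, perform

$$
z\leftarrow tz,\quad z\leftarrow z+J,\quad y\leftarrow y-\Phi(z,\sigma),\quad
z\leftarrow z-J,\quad z\leftarrow t^{-1}z.
$$

By (3.2), the total effect is $y\leftarrow y+\Phi(J,\sigma)$. This is within distance $\delta'$ of $y\leftarrow y+F$.

Finally, replace each of the $2a(p-1)$ translations by a coordinate of $\pm J$ with its program. Each replacement uses at most $T$ permutations and adds at most $\delta$ to the distance. ∎

**Lemma 2** (comparison). *For every integer $\ell\ge2$ there is a constant $c_\ell$ with the following property. If $h\ge2$ is an integer and $k=h^{\ell^2}$, then the indicator of $\alpha\le\beta$ has a $(T,1/10)$-program on some $\Omega=\mathbb F_p^u$, where*

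$$
T\ge2,\qquad|\Omega|\ge12k,\qquad T|\Omega|\le c_\ell\,k^{1+8/\ell}.
$$

*Proof.* Put $d=\ell^2$, choose a prime $2dh<p\le4dh$, and set

$$
q=h^\ell,\qquad Q=2pd,\qquad R=40qQ^\ell.
$$

Let $u$ be the least integer with $p^{u-d-2}\ge6R$. Then

$$
6Rk\le|\Omega|\le6Rp^{d+3}. \tag{3.3}
$$

Index the $k$ positions of a string by $H^d$ in lexicographic order. Let $J\in H^d$ be the first position where $\alpha$ and $\beta$ differ, or the last position if $\alpha=\beta$. We obtain programs for the digits of $J$ in $\ell$ stages, each of which supplies $\ell$ digits.

*One stage.* Suppose that the first $a$ digits have programs. An address $z\in H^a$ specifies a block of $L=h^{d-a}$ positions. The next $\ell$ digits divide this block into $q$ consecutive sub-blocks. Let $\alpha^{z,i}\in\{0,1\}^L$ be the restriction of $\alpha$ to the block, with all but its first $i$ sub-blocks set to zero. Define $\beta^{z,i}$ likewise.

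At the address $z=(J_1,\dots,J_a)$, let $e_i$ indicate that $\alpha^{z,i}=\beta^{z,i}$. For $1\le i<q$, we have $e_i=1$ exactly when $J$ lies beyond the $i$th sub-block. Fix one of the next $\ell$ digits, and let $\chi(i)$ be its value on the $i$th sub-block. That digit of $J$ equals

$$
\chi(1)+\sum_{i=1}^{q-1}\big(\chi(i+1)-\chi(i)\big)e_i. \tag{3.4}
$$

The set $\Sigma=\mathbb F_p^{u-a-2}$ has size at least $6RL$. There are maps $g_\sigma:\{0,1\}^L\to\{1,\dots,R\}$, for $\sigma\in\Sigma$, such that any two distinct strings collide for at most a fraction $2/R$ of the $\sigma$. Indeed, for independent uniformly random maps, the Chernoff bound [5] shows that a given pair fails with probability at most $\exp(-|\Sigma|/(3R))\le\exp(-2L)$. There are fewer than $4^L$ pairs.

In (3.4), replace $e_i$ by

$$
\sum_{c=1}^R\mathbf 1[g_\sigma(\alpha^{z,i})=c]\;\mathbf 1[g_\sigma(\beta^{z,i})=c].
$$

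The result has the form (3.1), with $K\le qR$ and $\delta'\le2q/R$. Lemma 1 now gives a program for the digit.

*The last lookup.* Once all digits have programs, we apply Lemma 1 once more, with $a=d$, $K=2$ and $\delta'=0$, to

$$
\mathbf 1[\alpha\le\beta]=1-\alpha_J(1-\beta_J).
$$

*Length and error.* Put $T_0=\delta_0=0$. All programs available after stage $i$, counting the last lookup as stage $\ell+1$, are $(T_i,\delta_i)$-programs, where

$$
T_i=QT_{i-1}+6pqR,\qquad\delta_i=Q\delta_{i-1}+2q/R.
$$

Hence $\delta_{\ell+1}\le4qQ^\ell/R=1/10$, and we may take $T=12pqRQ^\ell$.

For fixed $\ell$ we have $p,Q=O(h)$ and $R=O(h^{2\ell})$. Thus $T=O(h^{4\ell+1})$, and (3.3) gives $|\Omega|=O(h^{d+2\ell+3})$. Their product is $O(h^{d+8\ell})=O(k^{1+8/\ell})$. ∎

**Remark 4.** As the address grows, the block to be hashed shrinks. The address and the hash seed therefore fit together in about $\log_2k$ bits at every stage. This keeps $|\Omega|$ nearly linear in $k$, and it is the source of the exponent $1-\varepsilon$ in Theorem 1.

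### 3.3. From permutations to pixels

Take the program of Lemma 2 and put

$$
m=2^k,\qquad N=T|\Omega|,\qquad n_*=m2^N.
$$

Divide the rows of an $n_*\times n_*$ grid into $m$ groups of size $2^N$, indexed by the strings. Divide the columns in the same way.

**Lemma 3** (pixel system). *There are a set $\Xi$ of size $4^N$, an integer $0\le c_0\le N/2$, and, for each $\xi\in\Xi$, rows $i_\alpha(\xi)$ in group $\alpha$ and columns $j_\beta(\xi)$ in group $\beta$, such that the following hold with $U=2^{2N-c_0}$.*

1. *For $\alpha\le\beta$, any given pixel equals $(i_\alpha(\xi),j_\beta(\xi))$ for at most $2^{c_0}$ elements $\xi$.*
2. *The set $G=\{(i_\alpha(\xi),j_\beta(\xi)):\xi\in\Xi,\ \alpha>\beta\}$ satisfies $1\le|G|\le U/m^2$.*
3. *$n_*\le U/m^2$.*

*Proof.* After inserting identities, we may write the program as $\pi_0,\dots,\pi_{2T-1}$, where even positions depend on $\alpha$ and odd positions on $\beta$. On the vertex set $V=\Omega\times\mathbb Z_{2T}$, join $(\omega,i)$ to $(\pi_i(\omega),i+1)$.

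The edges with even $i$ form a perfect matching $M_\alpha$. Those with odd $i$ form a perfect matching $M'_\beta$. Each has $N$ edges. The number $c(\alpha,\beta)$ of components of their union is the number of cycles of $\pi_{2T-1}\cdots\pi_0$.

If $\alpha>\beta$, this product is within distance $1/10$ of the identity, so $c(\alpha,\beta)\ge0.9|\Omega|$. If $\alpha\le\beta$, it is within distance $1/10$ of a nonzero translation. It then has at most $0.1|\Omega|$ fixed points, so $c(\alpha,\beta)\le0.55|\Omega|$.

Put $c_0=\lfloor0.55|\Omega|\rfloor\le N/2$. Since $|\Omega|\ge12k$,

$$
c(\alpha,\beta)\le c_0\quad(\alpha\le\beta),\qquad
c(\alpha,\beta)\ge c_0+4k\quad(\alpha>\beta). \tag{3.5}
$$

Let $\Xi=\mathbb F_2^V$. Identify row group $\alpha$ with $\mathbb F_2^{M_\alpha}$, and let $i_\alpha(\xi)$ list the sums of $\xi$ over the two ends of each edge of $M_\alpha$. Define $j_\beta(\xi)$ in the same way from $M'_\beta$.

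For fixed $(\alpha,\beta)$, the map $\xi\mapsto(i_\alpha(\xi),j_\beta(\xi))$ is linear. Its kernel consists of the functions that are constant on every component of $M_\alpha\cup M'_\beta$. Its nonempty fibers therefore have size $2^{c(\alpha,\beta)}$, and its image has size $2^{2N-c(\alpha,\beta)}$.

Now (3.5) gives the first claim, as well as $|G|\le m^2\,2^{2N-c_0-4k}=U/m^2$. Finally, $N\ge24k$ implies $m^2n_*=2^{N+3k}\le2^{3N/2}\le U$. ∎

### 3.4. Construction of the tensor

*Proof of Theorem 1.* Choose $\ell\ge2$ with $\ell/(\ell+8)>1-\varepsilon$. Let $h$ be the largest integer with $c_\ell h^{\ell^2+8\ell}\le\log_8n$. For large $n$, the number $k=h^{\ell^2}$ is at least a positive constant times $(\log n)^{\ell/(\ell+8)}$. Hence

$$
8^N\le n,\qquad m\ge4\gamma^2. \tag{3.6}
$$

Place the grid of Lemma 3 in the first $n_*$ rows and columns, and put $s=|G|$.

*The slices.* We prescribe real Fourier slices, with the same matrix at frequencies $f$ and $-f$. The tensor is then real. We need $4^N+n_*+1\le3\cdot4^N$ frequencies in the range $0<f<n/2$, and (3.6) provides them.

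Give each $\xi\in\Xi$ its own frequency $f(\xi)$. Put $\theta=\sqrt{n/2^{c_0+1}}$ and, with $\mathbf e_i$ denoting the standard basis vectors, set

$$
\bar C^{(\pm f(\xi))}=\theta\sum_\alpha \mathbf e_{i_\alpha(\xi)}\mathbf e_{j_\alpha(\xi)}^T. \tag{3.7}
$$

Let $w_{ij}$ be the sum of the squared $(i,j)$ entries of all these slices. Lemma 3(1) gives $w_{ij}\le2\cdot2^{c_0}\theta^2=n$.

For each row $i\le n_*$, use one more pair of frequencies for the matrix whose row $i$ has entries $\sqrt{(n-w_{ij})/2}$ and whose other rows vanish. Use a last pair for the matrix that equals $\sqrt{n/2}$ in all rows $i>n_*$ and vanishes elsewhere. Set all remaining slices to zero. These added slices have rank at most one. By (2.1), every tube of $\mathcal C$ has norm one.

*Property 1.* Obtain $\mathcal L_\eta$ from $\mathcal C$ by replacing each slice (3.7) with

$$
\theta\Big(\sum_\alpha\eta^{-\alpha}\mathbf e_{i_\alpha(\xi)}\Big)\Big(\sum_\beta\eta^{\beta}\mathbf e_{j_\beta(\xi)}\Big)^T.
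$$

Then $\operatorname{rank}_t(\mathcal L_\eta)=1$. The entry $\theta\eta^{\beta-\alpha}$ equals $\theta$ when $\alpha=\beta$, tends to zero when $\alpha<\beta$, and is located in $G$ when $\alpha>\beta$. Thus $\mathcal L_\eta\to\mathcal C$ outside $G$.

*Property 2.* Suppose that $\mathcal C=\mathcal L+\mathcal E$ and $\|\mathcal E\|_{110}<2\gamma s$. Since $2\gamma s\le m^2s\le U$, Lemma 3(1) shows that fewer than $2^{c_0}U=|\Xi|$ elements $\xi$ have a pixel $(i_\alpha(\xi),j_\beta(\xi))$ with $\alpha\le\beta$ in the support of $\mathcal E$.

Choose any other $\xi$. The submatrix of $\bar L^{(f(\xi))}$ on the rows $i_\alpha(\xi)$ and columns $j_\beta(\xi)$ is lower triangular with diagonal entries $\theta$. Therefore $\operatorname{rank}_t(\mathcal L)\ge m\ge2\gamma$. ∎

*Proof of Theorem 2.* Property 2 and $\lambda_4=s\lambda_5$ give $v_0\ge2\gamma\lambda_4$.

Write $\mathcal L_\eta=\mathcal D_\eta*\mathcal Z_\eta^T$, where $\mathcal D_\eta^T*\mathcal D_\eta=\mathcal I$ and $\mathcal Z_\eta$ has one nonzero lateral slice. Split
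$$\mathcal C-\mathcal L_\eta=\mathcal E_\eta+\mathcal R_\eta,$$
with $\mathcal E_\eta$ supported on $G$ and $\mathcal R_\eta$ supported outside $G$. Property 1 says that $\mathcal R_\eta\to0$.

If $\phi$ is continuous at zero, the feasible point $(\mathcal D_\eta,\mathcal Z_\eta,\mathcal E_\eta+\mathcal R_\eta)$ has objective value at most $\lambda_4+\lambda_5s+o(1)$.

If $\psi$ is continuous at zero, use the feasible point $(\mathcal D_\eta,\ \mathcal Z_\eta+\mathcal R_\eta^T*\mathcal D_\eta,\ \mathcal E_\eta)$. All but one of the lateral slices of its second component have norm at most $\|\mathcal R_\eta\|$, so the same bound holds.

In both cases $v(\psi,\phi)\le2\lambda_4$. ∎

## 4. Conclusion

Capped group sparsity represents the tubal rank of a fixed background exactly. Once the background and a tube sparse anomaly are optimized together, the relaxation can lose a factor $\exp((\log n)^{1-\varepsilon})$ for suitable weights, however small the caps are. In the limit of vanishing caps, it never loses more than $4\sqrt n$.

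We have not determined whether the worst loss is a fixed power of $n$. Our examples use many channels, and we make no claim about the small channel numbers in the experiments of [17] or about the iterates of its solver.

## Appendix A. Proof of Theorem 3

By Theorem 2, the given point satisfies $\|\mathcal Z\|_{F,1}^\psi\le2\gamma$ and $\|\mathcal E\|_{11\phi}\le2\gamma s$. Since the caps are at most one, both surrogates are at least $\min\{x,1\}$.

*Removing the small slices.* Write $\mathcal Z=\mathcal Z'+\mathcal Z''$, where $\mathcal Z'$ keeps the lateral slices of norm at least one. There are at most $\rho=\lfloor2\gamma\rfloor$ such slices, and $\|\mathcal Z''\|\le2\gamma$. Put $\mathcal E'=\mathcal E+\mathcal D*\mathcal Z''^T$. Then $\operatorname{rank}_t(\mathcal C-\mathcal E')\le\rho$. The Cauchy–Schwarz inequality, Lemma 3 and (3.6) give

$$
\sum_{i,j\le n_*}\min\{\|\mathcal E'(i,j,:)\|,1\}\le2\gamma s+2\gamma n_*\le\frac{4\gamma U}{m^2}\le\frac U4. \tag{A.1}
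$$

*Finding a nearly untouched triangle.* For $\xi\in\Xi$, let $X^\xi$ be the $m\times m$ submatrix of $\theta^{-1}\bar E'^{(f(\xi))}$ on the rows $i_\alpha(\xi)$ and columns $j_\beta(\xi)$.

Fix $\alpha\le\beta$ and a pixel $(i,j)$ in the corresponding row and column groups. At most $2^{c_0}$ elements $\xi$ use this pixel. Since $\mathcal E'$ is real, its entries at frequencies $f(\xi)$ and $-f(\xi)$ have equal modulus. Summing over these $\xi$ and using (2.1), we get

$$
\sum_\xi|X^\xi_{\alpha\beta}|\le\frac{2^{c_0/2}\sqrt{n/2}}{\theta}\,\|\mathcal E'(i,j,:)\|=2^{c_0}\|\mathcal E'(i,j,:)\|.
$$

The corresponding sum of $\min\{|X^\xi_{\alpha\beta}|,1\}$ is therefore at most $2^{c_0}\min\{\|\mathcal E'(i,j,:)\|,1\}$. Summing over pixels and applying (A.1) yields

$$
\sum_{\xi\in\Xi}\sum_{\alpha\le\beta}\min\{|X^\xi_{\alpha\beta}|,1\}\le\frac{2^{c_0}U}4=\frac{|\Xi|}4.
$$

Hence some $X=X^\xi$ satisfies $\sum_{\alpha\le\beta}|X_{\alpha\beta}|\le1/4$.

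*A determinant estimate.* Write $X=X_{\rm low}+X_{\rm up}$, where $X_{\rm low}$ is the strictly lower triangular part. Then $\|X_{\rm up}\|_2\le1/4$. The matrix $I-X$ is a scaled submatrix of a Fourier slice of $\mathcal C-\mathcal E'$, so its rank is at most $\rho$.

The matrix
$$Y=I-X_{\rm low}=(I-X)+X_{\rm up}$$
has determinant one, and all but $\rho$ of its singular values are at most $1/4$. Thus $1\le\|Y\|_2^\rho\,4^{-(m-\rho)}$. By (3.6),

$$
\|Y\|_2\ge4^{m/\rho-1}\ge4^{2\gamma-1}.
$$

On the other hand, (2.1) gives

$$
\|Y\|_2\le1+\|X\|\le1+2^{c_0/2}\|\mathcal E'\|\le1+n(\|\mathcal E\|+2\gamma).
$$

Since $\gamma/\log n\to\infty$, it follows that $\|\mathcal E\|\ge2^\gamma+n$ for large $n$. Finally, $\|\mathcal Z\|=\|\mathcal C-\mathcal E\|\ge\|\mathcal E\|-n\ge2^\gamma$. ∎

## Appendix B. Proof of Theorem 4

**Lemma B.1.** *Let real or complex matrices $X_t$ of rank at most $r$ converge to $X$ outside a set $G$ of positions. If every column contains at most $\tau$ positions of $G$, then some matrix over the same field, of rank at most $r(1+\tau)$, agrees with $X$ outside $G$.*

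*Proof.* Among the columns of $X_t$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients of modulus at most one. Pass to a subsequence along which the chosen column indices are fixed and the coefficients converge.

At most $r\tau$ rows meet $G$ in a chosen column. On the other rows the chosen columns converge, and hence so does $X_t$. The limit on these rows has rank at most $r$ and agrees with $X$ outside $G$. On the exceptional rows, use the rows of $X$. ∎

*Proof of Theorem 4.* Let $v_*$ be the lower limit in the statement. It is at most $\lambda_5n^2$. Choose $\nu_t\to0$ and feasible points $(\mathcal D_t,\mathcal Z_t,\mathcal E_t)$ whose objective values for $(\psi_{\nu_t},\phi_{\nu_t})$ tend to $v_*$.

Let $\mathcal Z'_t$ keep the lateral slices of norm at least $\nu_t$. Let $G_t$ be the set of pixels where $\mathcal E_t$ has tube norm at least $\nu_t$. Along a subsequence, the number $r$ of kept slices and the set $G=G_t$ are constant. With $s=|G|$, we have

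$$
\lambda_4r+\lambda_5s\le v_*. \tag{B.1}
$$

The tensors $\mathcal D_t*\mathcal Z_t'^T$ have tubal rank at most $r$ and converge to $\mathcal C$ outside $G$.

At most $s$ rows meet $G$. On the other rows, every Fourier slice of $\mathcal C$ is a limit of matrices of rank at most $r$. Hence $\operatorname{rank}_t(\mathcal C)\le r+s$, and taking $\mathcal E=0$ gives

$$
v_0\le\lambda_4(r+s)\le\max\{1,\lambda_4/\lambda_5\}\,v_*.
$$

If $s=0$, the same decomposition gives $v_0\le v_*$. Assume from now on that $s\ge1$, and put $\tau=s^{1/3}$.

Call a row or column *heavy* if it contains more than $\tau$ pixels of $G$, and *light* otherwise. There are at most $s/\tau$ heavy rows and at most $s/\tau$ heavy columns. In each Fourier slice, apply Lemma B.1 to the light columns. Apply its transpose to the submatrix of light rows and heavy columns. Put zeros where a heavy row meets a heavy column. Make conjugate choices at $f$ and $-f$, and real choices when $f=-f$.

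This produces a real tensor of tubal rank at most $2r(1+\tau)$. It differs from $\mathcal C$ on at most $s+(s/\tau)^2=s(1+\tau)$ pixels. By (B.1),

$$
v_0\le2(1+\tau)v_*\le4s^{1/3}v_*.
$$

If $s\le n^{3/2}$, this is at most $4\sqrt n\,v_*$. If $s>n^{3/2}$, taking $\mathcal L=0$ gives $v_0\le\lambda_5n^2\le(n^2/s)v_*\le\sqrt n\,v_*$. ∎
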